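\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}

\title{An elementary convergence proof for Wirtinger gradient descent\\
in low-dose Poisson phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase retrieval from low photon counts is often carried out by gradient descent on a regularized Poisson log-likelihood or on a variance-stabilized loss. The main theorems of Diederichs, Filbir and R\"omer state that, with explicit constant step sizes, the iterates converge to a stationary point for all measurement vectors and all initializations. In this paper, we give one short proof for both losses. Descent follows from the convexity of a function of one variable, without Wirtinger Hessians. Convergence of the whole sequence follows from a packing argument on an algebraic curve, without the {\L}ojasiewicz inequality. Besides calculus, only two textbook facts about polynomials are needed. The proof also covers twice the original range of step sizes and shows that the sequence of iterates has finite length.
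\end{abstract}

\section{Introduction}\label{sec:intro}

In diffraction imaging, a detector counts particles and records no phase. For an object $x\in\Complex^n$ and measurement vectors $a_1,\dots,a_m\in\Complex^n$, the counts $y_i\ge0$ are modelled as Poisson variables with means $|\langle a_i,x\rangle|^2$, where $\langle a,z\rangle=a^*z$. To estimate $x$, one minimizes a loss
\begin{equation}\label{eq:loss}
\Loss(z)=\sum_{i=1}^m\ell_i\bigl(|\langle a_i,z\rangle|^2\bigr)
\end{equation}
by the Wirtinger gradient iteration
\begin{equation}\label{eq:update}
z_{k+1}=z_k-\mu\,\nabla_z\Loss(z_k),\qquad
\nabla_z\Loss(z)=\sum_{i=1}^m\ell_i'\bigl(|\langle a_i,z\rangle|^2\bigr)\langle a_i,z\rangle\,a_i .
\end{equation}
Such methods were analyzed for random measurements in \cite{CLS}, and for amplitude-based losses with arbitrary measurements in \cite{Xu,FM}. Li, Lange and Fessler \cite{LLF} found quadratic majorizers of the regularized Poisson loss. For this loss and for a family of variance-stabilized losses, Diederichs, Filbir and R\"omer \cite[Theorems 5 and 6]{DFR} give step sizes for which $(z_k)$ converges to a stationary point. These are the two theorems that we prove here.

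The assertion has two parts. The first is that the loss decreases, the iterates stay bounded and the gradients tend to zero. In \cite{DFR}, this is obtained from estimates of the Wirtinger Hessian. The second is that the iterates have a single limit. For this, \cite[Proposition 1]{DFR} refers to \cite{FM}, but the proof of \cite[Proposition 2.1]{FM} only shows that the gradients tend to zero. For general smooth functions, a bounded descent sequence need not converge, see \cite{AMA} and \cite[Remark 4.3.3]{MN}. One cannot appeal to isolated stationary points either, since $\Loss(e^{i\theta}z)=\Loss(z)$.

The established way to obtain the second part is the {\L}ojasiewicz gradient inequality \cite{Loj}, applied as by Absil, Mahony and Andrews \cite{AMA}, see also \cite{ABS,Josz}. The difficulty then lies in that inequality, whose proofs use subanalytic or o-minimal geometry \cite{Val,Kur}, or resolution of singularities \cite{Fee}. We need none of these. We replace each iterate by a point of a fixed algebraic curve with the same loss and no larger gradient. Descent forces each of these points to keep a distance from all the others that is at least proportional to the corresponding step. A bounded part of the curve has finite length, so the steps are summable.

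The comparison with a curve of small gradients, the \emph{talweg}, is due to Kurdyka \cite{Kur} and to D'Acunto and Kurdyka \cite{DK}, see also \cite{BDLM}. The work \cite{DK} is the closest to ours and also uses a generic perturbation. Elimination of variables from the Lagrange equations of the talweg appears in \cite{OSS}. We further borrow the penalty proof of the multiplier rule \cite{McS}, and the idea of perturbing a system, eliminating and passing to the limit \cite{Can}. Our contribution is the short construction of the curve from algebraic dependence alone, together with the packing argument, which makes a gradient inequality unnecessary.

Section~\ref{sec:gd} contains the convergence principle. In Section~\ref{sec:losses}, we recall the two losses and prove a convexity property for each. Section~\ref{sec:convergence} combines these results, and Section~\ref{sec:conclusion} concludes.

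\section{Gradient descent with algebraic derivatives}\label{sec:gd}

The real-analytic functions on $\R^N$ form an integral domain. We call such a function \emph{algebraic} if it is algebraic over the field $\R(x_1,\dots,x_N)$. Polynomials and square roots of positive polynomials are algebraic. So are sums, products and quotients of algebraic functions, provided that the denominators have no zeros. We use the following two facts.
\begin{itemize}
\item[(F1)] Any $N+1$ algebraic functions on $\R^N$ satisfy a nontrivial polynomial relation with real coefficients. Indeed, an algebraic extension of $\R(x_1,\dots,x_N)$ has transcendence degree $N$ over $\R$ \cite[Chapter VIII, \S1]{Lang}.
\item[(F2)] Two polynomials in $\R[u,v]$ without a common factor have finitely many common zeros \cite[\S1.6]{Ful}.
\end{itemize}

\begin{proposition}\label{prop:length}
Let $d\ge2$ and let $f:\R^d\to\R$ be real-analytic, with algebraic first and second partial derivatives and with $f(x)-\|x\|$ bounded from below. Suppose that $\tau,\alpha>0$ and that
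\[
\xi_{k+1}=\xi_k-\tau\nabla f(\xi_k),\qquad
f(\xi_k)-f(\xi_{k+1})\ge\alpha\|\nabla f(\xi_k)\|^2
\]
for all $k\ge0$. Then $\sum_k\|\nabla f(\xi_k)\|<\infty$.
\end{proposition}

The proof uses curves of the form
\[
\Gamma_Q=\{x\in\R^d:\ Q(x_i,x_j)=0\text{ for all }i<j\},\qquad 0\ne Q\in\R[u,v].
\]
We first construct the curve that belongs to $f$.

\begin{lemma}\label{lem:curve}
For $f$ as in Proposition~\ref{prop:length}, there is a polynomial $Q\ne0$ such that every $\xi\in\R^d$ has a companion $\hat\xi\in\Gamma_Q$ with
\[
f(\hat\xi)=f(\xi),\qquad \|\nabla f(\hat\xi)\|\le\|\nabla f(\xi)\|.
\]
\end{lemma}

\begin{proof}
Put $g=\|\nabla f\|^2$. For $i<j$, the coordinates $x_i,x_j$ and the $d$ components of $\nabla g(x)+\lambda\nabla f(x)$ are $d+2$ algebraic functions of $(x,\lambda)\in\R^{d+1}$. By (F1), they satisfy a polynomial relation. The product of these relations is a nonzero polynomial $P(u,v,p)$, $p\in\R^d$, with
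\begin{equation}\label{eq:relation}
P\bigl(x_i,x_j,\nabla g(x)+\lambda\nabla f(x)\bigr)=0
\qquad\text{for all }x,\ \lambda\text{ and }i<j.
\end{equation}
A nonzero polynomial cannot vanish on a nonempty open set, so there are vectors $p^\nu\to0$, $\nu=1,2,\dots$, with $\|p^\nu\|\le1$ and $P(\cdot,\cdot,p^\nu)\ne0$. Let $Q_\nu$ be $P(\cdot,\cdot,p^\nu)$ divided by the norm of its coefficient vector. The degrees are bounded, so after passing to a subsequence we have $Q_\nu\to Q\ne0$ coefficientwise.

Now fix $\xi$ and consider
\[
F_\nu(x)=g(x)+\nu\bigl(f(x)-f(\xi)\bigr)^2-p^\nu\cdot(x-\xi).
\]
Every $F_\nu$ is at least $(f(x)-f(\xi))^2-\|x-\xi\|$, which tends to infinity with $\|x\|$, and $F_\nu(\xi)=g(\xi)$. Hence $F_\nu$ has a minimizer $x^\nu$, and these minimizers form a bounded sequence. Let $\hat\xi$ be a cluster point. From $F_\nu(x^\nu)\le F_\nu(\xi)$ we get
\[
g(x^\nu)+\nu\bigl(f(x^\nu)-f(\xi)\bigr)^2\le g(\xi)+o(1),
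\]
so $f(\hat\xi)=f(\xi)$ and $g(\hat\xi)\le g(\xi)$. Finally, $\nabla F_\nu(x^\nu)=0$ says that $\nabla g(x^\nu)+\lambda\nabla f(x^\nu)=p^\nu$ for some $\lambda\in\R$. By \eqref{eq:relation}, $Q_\nu(x^\nu_i,x^\nu_j)=0$ for all $i<j$, and in the limit $\hat\xi\in\Gamma_Q$.
\end{proof}

We call a set $S\subset\R^d$ \emph{monotone} if any two coordinates that are not constant on $S$ are strictly monotone functions of each other on $S$. The next lemma is standard.

\begin{lemma}\label{lem:monotone}
For every $Q\ne0$, the set $\Gamma_Q$ is a finite union of monotone sets.
\end{lemma}

\begin{proof}
Let $d=2$ first. We may assume that $Q$ is irreducible. We may also assume that it involves both variables, since lines parallel to an axis are monotone. Then $Q$ divides neither of its partial derivatives $Q_u,Q_v$, so $Q$ and $Q_uQ_v$ have finitely many common zeros by (F2). Cut the $u$-axis at the abscissae of these zeros and at the roots of the leading coefficient of $Q$ as a polynomial in $v$. Above a cut point $u_0$ there are finitely many zeros of $Q$, because $u-u_0$ does not divide $Q$. On each remaining open interval, the real roots of $Q(u,\cdot)$ are simple and locally bounded in $u$. By the implicit function theorem, their number is constant, and in increasing order they are smooth functions of $u$ with derivative $-Q_u/Q_v\ne0$. Their graphs are monotone.

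For general $d$, choose one of these finitely many planar pieces for each pair $i<j$. The points $x$ for which every $(x_i,x_j)$ lies in the chosen piece form a monotone set, and $\Gamma_Q$ is the union over all choices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Write $r_k=\|\nabla f(\xi_k)\|$ and take companions $\hat\xi_k\in\Gamma_Q$ from Lemma~\ref{lem:curve}. Let $B$ be a closed ball containing $\{f\le f(\xi_0)\}$, and hence all $\xi_k$ and $\hat\xi_k$. Let $H>0$ be a Lipschitz constant of $\nabla f$ on $B$. Then $r_k\le(1+\tau H)r_{k-1}$ for $k\ge1$. Thus the step leaving $\xi_k$ and, if $k\ge1$, the step arriving at $\xi_k$ both lower $f$ by at least $c\,r_k^2$, where $c=\alpha/(1+\tau H)^2$. Since $f(\xi_k)$ is nonincreasing, Taylor's formula at $\hat\xi_k$ gives, for every $l\ne k$,
\[
c\,r_k^2\le|f(\hat\xi_l)-f(\hat\xi_k)|
\le r_k\|\hat\xi_l-\hat\xi_k\|+H\|\hat\xi_l-\hat\xi_k\|^2 .
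\]
With $\gamma>0$ defined by $\gamma+H\gamma^2=c$, it follows that
\begin{equation}\label{eq:separation}
\|\hat\xi_l-\hat\xi_k\|\ge\gamma\,r_k\qquad\text{for all }l\ne k.
\end{equation}

Take distinct indices $k_1,\dots,k_N$ whose companions lie in the same monotone set from Lemma~\ref{lem:monotone}. Sort them by a coordinate that is not constant on this set, if there is one. Then every coordinate of $\hat\xi_{k_j}$ is monotone in $j$, so its absolute increments add up to at most $\operatorname{diam}B$. By \eqref{eq:separation},
\[
\sum_{j=1}^N r_{k_j}
\le\frac1\gamma\sum_{j=1}^{N-1}\|\hat\xi_{k_{j+1}}-\hat\xi_{k_j}\|+r_{k_N}
\le\frac{d\,\operatorname{diam}B}{\gamma}+\max_B\|\nabla f\|.
\]
This bound does not depend on the chosen indices, and there are finitely many monotone sets. Hence $\sum_kr_k<\infty$.
\end{proof}

\section{Loss functions for low-dose phase retrieval}\label{sec:losses}

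For each of the two kinds of summands $\ell$ used in \cite{DFR}, we give a weight $\beta$ such that
\begin{equation}\label{eq:convex}
h(w)=\beta|w|^2-\ell(|w|^2)\quad\text{is convex on }\Complex.
\end{equation}
Recall that $\psi(|w|)$ and $\psi(|w|^2)$ are convex in $w$ whenever $\psi$ is convex and nondecreasing on $[0,\infty)$.

\subsection{Regularized Poisson loss}

For $y\ge0$ and $\varepsilon>0$, let
\begin{equation}\label{eq:P}
\ell(t)=t-y\log(t+\varepsilon),\qquad \beta=1+\frac{y}{8\varepsilon}.\tag{P}
\end{equation}
Then $h(w)=y\,\psi(|w|)$ with the increasing function $\psi(r)=r^2/(8\varepsilon)+\log(r^2+\varepsilon)$, and \eqref{eq:convex} follows from
\[
\psi''(r)=\frac{(r^2-3\varepsilon)^2}{4\varepsilon(r^2+\varepsilon)^2}\ge0 .
\]
This is the curvature bound of \cite{LLF} in another form.

\subsection{Variance-stabilized loss}

For $c_2\ge c_1>0$ and $C\ge0$, write $s_j=\sqrt{t+c_j}$ and let
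\begin{equation}\label{eq:V}
\ell(t)=\tfrac12(s_1+s_2-C)^2,\qquad \beta=\tfrac12\bigl(3+\sqrt{c_2/c_1}\bigr).\tag{V}
\end{equation}
Expanding the square at $t=|w|^2$ gives
\[
h(w)=\psi(t)+C(s_1+s_2)+\text{const},\qquad \psi(t)=(\beta-1)t-s_1s_2 .
\]
Each $s_j$ is convex in $w$, being the Euclidean norm of $(w,\sqrt{c_j})$. The ratio $\rho(t)=s_2/s_1$ is at least $1$ and nonincreasing. Therefore
\[
\psi'(t)=\tfrac12\bigl(\rho(0)+1-\rho(t)-1/\rho(t)\bigr)
\]
is nonnegative and nondecreasing, which proves \eqref{eq:convex}.

\section{Convergence analysis for phase retrieval}\label{sec:convergence}

We treat both losses at once. Let $A$ be the matrix with rows $a_i^*$. Matrix norms are spectral norms.

\begin{theorem}\label{thm:main}
Let each $\ell_i$ in \eqref{eq:loss} be of the form \eqref{eq:P} or \eqref{eq:V}, with parameters that may depend on $i$ and with weight $\beta_i$. Denote by $M$ the matrix with rows $\sqrt{\beta_i}\,a_i^*$, and let $\mu>0$ satisfy $\mu\|M\|^2<2$. Then, for every $z_0\in\Complex^n$, the iterates \eqref{eq:update} satisfy
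\begin{equation}\label{eq:descent}
\Loss(z_k)-\Loss(z_{k+1})\ge\mu\bigl(2-\mu\|M\|^2\bigr)\|\nabla_z\Loss(z_k)\|^2 .
\end{equation}
Moreover, $\sum_k\|z_{k+1}-z_k\|<\infty$, and $(z_k)_{k\ge0}$ converges to a stationary point of $\Loss$.
\end{theorem}

\begin{proof}
By the chain rule, the gradient of $\Loss$ for the real inner product $\re\langle\cdot,\cdot\rangle$ is $2\nabla_z\Loss$. By \eqref{eq:convex}, the function $\|Mz\|^2-\Loss(z)$ is convex. It thus lies above its tangent planes, which means that
\[
\Loss(z+v)\le\Loss(z)+2\re\langle\nabla_z\Loss(z),v\rangle+\|Mv\|^2 .
\]
Taking $z=z_k$ and $v=-\mu\nabla_z\Loss(z_k)$ gives \eqref{eq:descent}.

If $A=0$, the loss and the sequence are constant, so let $A\ne0$. The loss is invariant under translations by $\ker A$, and its gradient lies in $W=(\ker A)^\perp$. We may therefore assume that $z_0$, and with it every $z_k$, lies in $W$. Identify $W$ isometrically with $\R^d$, where $d=2\operatorname{rank}A$, and put $f=\Loss|_W$. Each $\ell_i(t)-t/2$ is bounded from below on $[0,\infty)$ and $A$ is injective on $W$, so $f$ grows at least quadratically. The functions $\ell_i$ are analytic on a neighborhood of $[0,\infty)$, and $\ell_i',\ell_i''$ are rational in $t$ or in $s_1,s_2$, with positive denominators. Since $|\langle a_i,z\rangle|^2$ is a nonnegative polynomial on $\R^d$, the function $f$ is analytic with algebraic first and second derivatives.

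By \eqref{eq:descent}, Proposition~\ref{prop:length} applies with $\tau=\mu/2$ and $\alpha=\mu(2-\mu\|M\|^2)/4$. Hence
\[
\sum_k\|z_{k+1}-z_k\|=\mu\sum_k\|\nabla_z\Loss(z_k)\|<\infty .
\]
So $(z_k)$ converges, and $\nabla_z\Loss$ vanishes at the limit by continuity.
\end{proof}

Taking all summands of the same kind gives the two main theorems of \cite{DFR}.

\begin{corollary}\label{cor:source}
Let $A\ne0$. For every $z_0\in\Complex^n$, the iteration \eqref{eq:update} converges to a stationary point of the loss in each of the following cases.
\begin{itemize}
\item[(a)] The loss is
\[
\Loss_{P,\varepsilon}(z)=\sum_{i=1}^m\Bigl(|\langle a_i,z\rangle|^2-y_i\log\bigl(|\langle a_i,z\rangle|^2+\varepsilon\bigr)\Bigr)
\]
with $\varepsilon>0$, and $0<\mu<2\|M\|^{-2}$, where $M$ has rows $\sqrt{1+y_i/(8\varepsilon)}\,a_i^*$.
\item[(b)] The loss is
\[
\Loss_{avg}(z)=\frac12\sum_{i=1}^m\Bigl(\sqrt{|\langle a_i,z\rangle|^2+c_1}+\sqrt{|\langle a_i,z\rangle|^2+c_2}-C\Bigr)^2
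\]
with $c_2\ge c_1>0$ and $C\ge0$, and $0<\mu<4\bigl((3+\sqrt{c_2/c_1})\|A\|^2\bigr)^{-1}$.
\end{itemize}
\end{corollary}

Theorems 5 and 6 of \cite{DFR} are (a) and (b) with $\mu$ at most half of these bounds. The constant $2$ in Theorem~\ref{thm:main} is the usual threshold for gradient descent and cannot be increased. Indeed, if all $y_i=0$ in (a) and $\mu=2\|A\|^{-2}$, then a leading eigenvector $z_0$ of $A^*A$ gives $z_k=(-1)^kz_0$.

Since the summands may differ, Theorem~\ref{thm:main} also covers the losses in \cite[Corollaries 7--9]{DFR}. The amplitude loss is \eqref{eq:V} with $c_1=c_2=\varepsilon$ and $C=2\sqrt{y_i}$. The Tukey--Freeman loss is \eqref{eq:V} with $c_1=\varepsilon\le1$, $c_2=1$ and $C=\sqrt{y_i}+\sqrt{y_i+1}$. The loss adapted to zero counts uses \eqref{eq:V} where $y_i>0$, and \eqref{eq:P}, with the smaller weight $1$, where $y_i=0$.

\section{Conclusion}\label{sec:conclusion}

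The convergence theorems of \cite{DFR} rest on two properties of the losses besides their growth. Each is a quadratic form minus a convex function, which gives descent and the step size. Each has algebraic derivatives, which gives a single limit. The logarithm in the Poisson loss causes no difficulty, because the relation \eqref{eq:relation} involves only derivatives. As in \cite{DFR}, the limit is only shown to be stationary. Whether it is close to the object depends on the measurements and on the initialization.

\end{document}
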